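# Disagreement Accelerates Nash Equilibrium Seeking in Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Nash equilibrium seeking, every player evaluates its partial gradient at its own estimate of the joint action. This work shows that differences between these estimates can make convergence polynomially faster than under full information. For strongly monotone games with $n$ players, unconstrained scalar actions and condition number $\gamma$, we develop a randomized algorithm that converges geometrically with time constant $\tilde O(Dn^{1/3}\gamma)$ on a graph of diameter $D$. An iteration uses at most one gradient evaluation per player and one $n$-vector per link. In contrast, every randomized method whose players evaluate their gradients at a common point needs $\tilde\Omega(n^{2/5})$ iterations, already for $\gamma=2$. We also prove that the exponent $1/3$ is optimal, and that restricted strong monotonicity does not permit this acceleration.

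## 1. INTRODUCTION

Nash equilibria of a convex game solve a variational inequality for its pseudo-gradient. Under full information, all players evaluate their partial gradients at the same joint action. Over a communication graph, each player uses a private estimate of that action instead. Existing analyses treat the disagreement between the estimates as an error, and take the full-information rate as the target.

Suppose that each of the $n$ partial gradients is $L$-Lipschitz and the pseudo-gradient is $\mu$-strongly monotone, and let $\gamma=L/\mu$. We call $\tau$ the time constant of a rate $O(\exp\{-k/\tau\})$. As compared in [19], the GRANE algorithm [20] has $\tau=O(n^6\gamma^6)$ and direct gradient play [18] has $\tau=O(n^3\gamma^4)$, with graph constants suppressed. Tatarenko and Nedić [19] obtained $\tau=O(n^2\gamma^2)$, under restricted strong monotonicity only, by distributing the operator extrapolation method of [10]. They also asked for lower bounds.

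The pseudo-gradient is $\sqrt nL$-Lipschitz, so the centralized method [10] has $\tau=O(\sqrt n\gamma)$. Relaying each of its evaluations through a graph of diameter $D$ gives $\tau=O(D\sqrt n\gamma)$. Dimension-free lower bounds for delayed and distributed variational inequalities [3, 12] suggest that this is the limit. Two exceptions are known. Cutting-plane methods need about $n$ evaluations, which helps when $\gamma>\sqrt n$. For bilinear problems, a bound on the Frobenius norm allows a faster method [8], whose cost corresponds to $n^{1/3}\gamma^{2/3}$ here. That method learns one fixed matrix.

This paper proves that private estimates are more powerful than common ones in nonlinear games.

- With one evaluation per player and iteration, the time constant $\tilde O(Dn^{1/3}\gamma)$ is achievable (Theorem 1). This improves on the bounds above for general games whenever $\gamma\ll n^{2/3}$.
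- Every full-information method, randomized or not, needs $\tilde\Omega(n^{2/5})$ iterations at $\gamma=2$ (Theorem 2). On expander graphs, the distributed algorithm is therefore polynomially faster than all of them.
- For bounded $\gamma\ge2$, the factor $n^{1/3}$ is optimal. In the restricted strongly monotone class of [19], the cost $\sqrt n\gamma$ is optimal for $3\le\gamma\le\sqrt n$ (Theorem 3). Both statements hold up to logarithms.

Several ingredients come from earlier work. Gaussian smoothing is a standard tool in parallel optimization [2, 5], where many full gradients are evaluated per round. Extrapolated warm starts for anchored proximal iterations are due to Zhang et al. [23], and Lemma 6 is a noisy version of their second-difference estimate. Lemma 4 extends the Hessian stability of [7] to monotone maps, in the form of self-concordance [14]. We also use randomized range finding [6] and sampled inner products [4]. The new step is a Newton iteration that costs $O(1)$ evaluations per player and acts on vectors that no player ever learns accurately. The lower bounds use hidden random directions as in [13, 23], and the placement on distant nodes of [16].

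**Notations.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. We set $\operatorname{sym}A=(A+A^T)/2$. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$, and $\bar G(x)=\mathbb E\,G(x+g)$ for any map $G$. The Jacobian of $G$ is $\nabla G$. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors, and $c,C$ are positive absolute constants.

## 2. Distributed Learning with Private Estimates

Player $i\in[n]$ has a cost function $J_i$ and chooses $x_i\in\mathbb R$. Compact action sets are considered in Section 4.2. The pseudo-gradient $F$ has coordinates $F_i=\partial J_i/\partial x_i$.

**Assumption 1.** Each $J_i$ is convex and continuously differentiable in $x_i$.

**Assumption 2.** Each $F_i$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 3.** The undirected communication graph is connected and has diameter $D$.

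Nash equilibria are then the zeros of $F$. The game is *strongly monotone* if
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^n,\tag{1}$$
with $\mu>0$. It is *restricted strongly monotone* if (1) is required only when $y$ is the equilibrium $x^*$. It is *monotone* if (1) holds with $\mu=0$.

**Definition 1.** In one iteration of a *distributed method*, each player $i$ may evaluate $F_i$ at one point $x_{(i)}$ of its choice, and then sends messages to its neighbors. In one iteration of a *full-information method*, one point $x$ is chosen and all players learn $F(x)$. In both cases the players know $n,D,L,\mu$ and a starting point $x^0$, and they share a random seed.

Both kinds of iteration cost one partial derivative per player. Our algorithm uses the network only through the following operation.

**Definition 2.** In a *probe*, every player makes one evaluation at its own point and computes one number. The $n$ numbers are then forwarded to all players.

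A probe takes $D$ iterations, with at most $n$ numbers per message. We call an array *explicit* if all players know it.

## 3. Algorithm Development

Fix an accuracy $\epsilon$ and a failure probability $\varrho$, both in $(0,1/3)$. Set
$$\Lambda=C_0+\ln\frac{n\gamma\ln(1/\epsilon)}{\varrho},\qquad \ell=\frac{n^{-1/3}}{\Lambda^{\kappa}},\qquad s=\sqrt n\,\ell,$$
$$\nu=\Lambda^{-2},\qquad M=\lceil\Lambda^5(1+s^2)\rceil,\qquad q=\frac{\ell}{\gamma\Lambda^2}.$$
The absolute constant $\kappa$ is chosen large, and then $C_0$ is chosen large. A map $G(x)=qx+\eta F(x)$ with $\eta\ge0$ is *admissible* if $q+\eta L\le\ell$. Such a map is monotone and has $\ell$-Lipschitz coordinates.

We will take proximal steps with $\eta L\approx n^{-1/3}$, whereas gradient steps allow only $\eta L\approx n^{-1/2}$. The Jacobian of an admissible map has at most $s^2\le n^{1/3}$ singular values above one. We never learn the corresponding directions. We learn only the small matrix describing how they interact, and the $n$ players estimate this matrix in a few probes by working at $n$ different points.

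### 3.1 Virtual Arrays

An explicit $n\times m$ matrix $U$, with $m\le M+1$, is *tame* for $G$ at $x$ if $\|U\|\le e^{3\Lambda}$ and
$$\mathbb P_g\big(\|U^T\nabla G_i(x+g)\|>\Lambda^3\ell\big)\le e^{-\Lambda^2}\qquad\text{for all }i.$$
A *virtual* vector or matrix is a sum of at most eight terms of the form $\lambda\bar G(x)$ or $\lambda\nabla\bar G(x)U$. In each term, $G$ is admissible, $x$ and $\lambda\in[-1,1]$ are explicit, and $U$ is tame for $G$ at $x$. The players store the description of a virtual array, not its value.

A *copy* $\widetilde B$ of a virtual array $B$ is an explicit array obtained term by term as follows.

- For $\bar G(x)$, player $i$ draws a Gaussian $g_i$ and reports $G_i(x+g_i)$. This is entry $i$ of the copy.
- For $\nabla\bar G(x)U$, player $i$ draws $g_i$ and takes a uniform $\zeta_i\in\{\pm1\}^m$ from the shared seed. With $h=e^{-\Lambda^2}$, it reports
$$y_i=\big[G_i(x+g_i+hU\zeta_i)-G_i(x+g_i)\big]/h.$$
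Row $i$ of the copy is $y_i\zeta_i^T$.

A copy costs $O(1)$ probes, whatever the number of columns. **Every tilde over an array denotes a new copy, made with fresh randomness.** For example, $\widetilde X^T\widetilde X$ is a product of two independent copies.

### 3.2 The Procedure

**Algorithm 1: Private Probing Method.** Set $R_0=\|F(x^0)\|/\mu$, and stop if $R_0=0$. Repeat $\lceil\log_2(\sqrt n\gamma/\epsilon)\rceil$ times: replace $x^0$ by Epoch$(x^0,R_0)$ and halve $R_0$.

**Epoch$(x^0,R_0)$.**

1. Put $\sigma=q^{3/2}R_0$. Within the epoch, replace $F$ by $x\mapsto F(x^0+\sigma x)/\sigma$.
2. Put $\eta_t=(1+q/2)^t\,q/(\sqrt nL)$ and $G_t(x)=qx+\eta_tF(x)$. Let $T$ be the first $t$ with $\eta_t\ge\Lambda q/\mu$.
3. Start from $z_0=v_{-1}=0$. For $t=0,\dots,T-1$, set $v_t=\text{Resolve}(G_t,z_t,v_{t-1})$ and $z_{t+1}=z_t+\widetilde v_t$.
4. Return $x^0+\sigma z_T$.

The routine Resolve approximates the solution $w$ of $w+\bar G(z+w)=0$. It follows the zeros of
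$$\Phi_\theta(v)=v-(1-\theta)v^0+\theta\bar G(z+v),\qquad 0<\theta\le1.$$

**Resolve$(G,z,v^0)$.** Start from $v=v^0$ and $\theta=q^4$. While $\theta<1$, do the following, and then return $v$.

1. With $u=v-v^0$, compute $\beta=(1+|\widetilde u^T\widetilde u|)^{1/2}$.
2. Replace $\theta$ by $\min\{1,(1+\nu/(2\beta))\theta\}$.
3. Replace $v$ by Newton$(v,\theta)$.

**Newton$(v,\theta)$.**

1. Put $x=z+\widetilde v$. Write $A=\theta\nabla\bar G(x)$ and $r=v-(1-\theta)v^0+\theta\bar G(x)$.
2. Draw a shared $n\times M$ matrix $\Gamma$ with independent $N(0,1/M)$ entries, and write $X=A\Gamma$. Compute $K=\operatorname{sym}(\widetilde X^T\widetilde X)+2\nu^2I$ and $W=K^{-1/2}$. Write $Q=A\Gamma W$.
3. Compute $a=\widetilde Q^T\widetilde r$, and write $b=r-Qa$.
4. Compute $Y=[\widetilde Q,\widetilde b]$, and then $[Z,f]=\widetilde Q^T\,\widetilde{AY}$, where $f$ is the last column.
5. Compute $a'=(I+Z)^{-1}(f-a)$. Return the virtual vector
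$$v^+=(1-\theta)v^0-\theta\bar G(x)+A\Gamma W(a+a').$$

If a step is undefined, or the bound of Theorem 1 is exceeded, the run stops and counts as a failure.

## 4. Analysis

We write $a\lesssim b$ if $a\le\Lambda^Cb$ with $C$ independent of $\kappa$. A number is *negligible* if it is at most $e^{-c\Lambda^2}$. An event holds *w.h.p.* if, given the past, its complement has negligible probability. A run involves only $e^{O(\Lambda)}$ such events, so they hold simultaneously with probability at least $1-\varrho$.

All sampling errors will be compared with
$$\omega=\ell(1+s^2)=\ell+n\ell^3\le2\Lambda^{-\kappa}.$$
This inequality is the source of the exponent $1/3$. We choose $\kappa$ so that each of the finitely many bounds "$\lesssim\omega$" below implies "$\le\nu^2$".

**Lemma 1.** *After altering the run on events of negligible probability, every copy of a virtual array $B$ with $m$ columns has the form $\widetilde B=B+N$. Given the past, the rows $N_i$ are independent and centered, with $\|N_i\|\lesssim\ell\sqrt m$ and $\|\mathbb E N_iN_i^T\|\lesssim\ell^2$.*

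*Proof.* See Appendix A. ∎

We call such an $N$ a *noise array*. A noise vector can have norm of order $s$, which is large. The next two lemmas show that its effect is nevertheless small.

**Lemma 2.** *For a fixed matrix $B$ with $n$ rows and a noise array $N$ with $m$ columns, w.h.p.*
$$\|B^TN\|_F\lesssim\ell\sqrt m\,\|B\|_F.\tag{2}$$
*For independent noise arrays $N,N'$, w.h.p. $\|N^TN'\|\lesssim\omega$. Hence, for virtual arrays $B,B'$ with Frobenius norms $\lesssim1+s$, w.h.p.*
$$\|\widetilde B^T\widetilde B'-B^TB'\|\lesssim\omega.\tag{3}$$

*Proof.* Independent centered vectors in a Hilbert space with $\|Z_i\|\le c_i$ satisfy $\mathbb P(\|\sum Z_i\|>t)\le2\exp(-t^2/(2\sum c_i^2))$ [15]. Applying this to $Z_i=B_iN_i^T$ gives (2).

Next, let $Z_i$ be independent centered $m\times m'$ matrices with $\|Z_i\|\le c_0$. If $V$ bounds both $\|\sum\mathbb EZ_iZ_i^T\|$ and $\|\sum\mathbb EZ_i^TZ_i\|$, then by [21, Theorem 1.6],
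$$\mathbb P\Big(\Big\|\sum Z_i\Big\|>t\Big)\le(m+m')\exp\Big(-\frac{t^2}{2V+2c_0t/3}\Big).$$
For $Z_i=N_iN_i'^T$ we have $c_0\lesssim\ell^2M$ and $V\lesssim n\ell^4M$. Since $\sqrt M\lesssim1+s$, this gives $\|N^TN'\|\lesssim\ell^2(\sqrt{nM}+M)\lesssim\omega$. Expanding the product gives (3). ∎

**Lemma 3.** *For an admissible $G$, a fixed $x$ and a noise vector $\xi$, w.h.p.*
$$\|\bar G(x+\xi)-\bar G(x)\|+\|\nabla\bar G(x+\xi)-\nabla\bar G(x)\|_F\lesssim\omega.$$

*Proof.* Let $|\xi_j|\le\tau\lesssim\ell$. Then $\tau\le1$ and $n\tau^4\le1$. Fix $i$ and put $\varphi=(G_i,\nabla G_i)$. By the Gaussian Poincaré inequality, $\varphi(y+g)$ has total variance at most $2\ell^2$ for every $y$. We have $\partial_j\bar\varphi(y)=\mathbb E[g_j\varphi(y+g)]$ and $\partial_j^2\bar\varphi(y)=\mathbb E[(g_j^2-1)\varphi(y+g)]$. Bessel's inequality therefore gives
$$\sum_j\|\partial_j\bar\varphi\|^2\le2\ell^2,\qquad\|\partial_j^2\bar\varphi\|\le2\ell.$$

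Changing $\xi_j$ within $[-\tau,\tau]$ moves $\bar\varphi(x+\xi)$ by at most $2\tau\|\partial_j\bar\varphi(x+\xi)\|+4\tau^2\ell$. The squares of these bounds sum to at most $V=32\ell^2(\tau^2+n\tau^4)$. Let $S=\|\bar\varphi(x+\xi)-\mathbb E\bar\varphi(x+\xi)\|$. The Efron–Stein inequality gives $\mathbb ES^2\le V$. Since $\sum_j(S-\inf_{\xi_j}S)^2\le V$, [1, Theorem 6.7] gives $\mathbb P(S>\mathbb ES+t)\le e^{-t^2/(2V)}$. Thus $S\lesssim\sqrt V$ w.h.p.

Let $\xi'$ be an independent copy of $\xi$. The $\chi^2$-divergence of the law of $g+\xi$ from that of $g$ equals
$$\prod_j\mathbb Ee^{\xi_j\xi_j'}-1\le e^{n\tau^4}-1\le2n\tau^4.$$
By Cauchy–Schwarz, $\|\mathbb E\bar\varphi(x+\xi)-\bar\varphi(x)\|\le2\ell\sqrt n\tau^2$. Hence $\|\bar\varphi(x+\xi)-\bar\varphi(x)\|\lesssim\ell^2(1+s)$. Summing squares over $i$ gives the bound $\ell s(1+s)\le2\omega$. ∎

Monotonicity also controls the nonlinearity of a smoothed map.

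**Lemma 4.** *Let $G$ be monotone with $1$-Lipschitz coordinates. Put $\|u\|_x^2=\|u\|^2+\langle u,\nabla\bar G(x)u\rangle$, and let $\|\cdot\|_x^*$ be the dual norm. Then $\|u\|_{x+d}\le e^{\Lambda\|d\|/2}\|u\|_x$. If $\Lambda\|d\|\le1/4$, then*
$$\|\bar G(x+d)-\bar G(x)-\nabla\bar G(x)d\|^*_{x+d}\le3\Lambda\|d\|_x^2.$$

*Proof.* Let $H=\operatorname{sym}\nabla\bar G$. Almost everywhere, $0\preceq\operatorname{sym}\nabla G\preceq\sqrt nI$. Moreover, $\partial_dH(x)=\mathbb E[\langle g,d\rangle\operatorname{sym}\nabla G(x+g)]$. Therefore
$$\pm\partial_dH\preceq\|d\|\big(\Lambda H+\sqrt n\,\mathbb E(|g_1|-\Lambda)_+I\big)\preceq\Lambda\|d\|(I+H).$$
Integration along a segment proves the first claim. Symmetry of mixed derivatives gives
$$\langle u,\partial_d^2\bar G\rangle=2u^T(\partial_dH)d-d^T(\partial_uH)d.$$
At any point $y$, the absolute value of this expression is at most $3\Lambda\|u\|_y\|d\|_y^2$. Taylor's formula and the first claim give the second. ∎

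The following proposition is the main technical step. Its local norms are those of $\theta G$.

**Proposition 1.** *Let $v^0$ and $v$ be virtual vectors with at most two and four terms, respectively. If $\|\Phi_\theta(v)\|^*_{z+v}\le3\nu$, then w.h.p. Newton uses $O(1)$ probes and returns a virtual vector $v^+$ with $\|\Phi_\theta(v^+)\|^*_{z+v^+}\le\nu$. It has at most four terms, and two if $\theta=1$.*

*Proof.* Put $x_0=z+v$, $r_0=\Phi_\theta(v)$ and $A_0=\theta\nabla\bar G(x_0)$. All claims below hold w.h.p. By Lemma 3,
$$\|r-r_0\|\le\nu^2,\qquad\|A-A_0\|\le\nu^2.\tag{4}$$
Hence $\|r\|_{x_0}^*\le4\nu$ and $\|r\|\le1+s$.

*The sketch.* For fixed $u$, we have $\mathbb P(\|\Gamma^Tu\|>2\|u\|)\le e^{-M/2}$, and $\Gamma$ is independent of $x$. So $\|X\|_F\le2s$. By Fubini's theorem and Markov's inequality, all matrices $\Gamma B$ with at most $M$ columns and $\|B\|\le\Lambda^2$ are simultaneously tame at $x$.

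By (3), the matrix $E=K-X^TX$ satisfies $\nu^2I\preceq E\preceq3\nu^2I$. Thus $\|W\|\le1/\nu$ and $\|Q\|\le1$, and $Q$ is virtual. The Woodbury identity gives
$$\Pi:=I-QQ^T=(I+XE^{-1}X^T)^{-1},\qquad WQ^T=E^{-1}X^T\Pi.\tag{5}$$

We use the following consequence of [9]. If $\|\Sigma\|\le1$ and $t\ge1$, the sample covariance of $M$ independent $N(0,\Sigma)$ vectors is within $C(\sqrt\alpha+\alpha)$ of $\Sigma$ in operator norm with probability $1-e^{-t}$, where $\alpha=(\operatorname{tr}\Sigma+t)/M$.

Take $t=\Lambda^2$ and $\Sigma=BB^T$ with $B=(AA^T+\nu^2I)^{-1/2}A$. Since $\operatorname{tr}\Sigma\le s^2/\nu^2$, we get $\|B\Gamma\Gamma^TB^T-BB^T\|\le1/2$. Hence
$$AA^T\preceq2XX^T+\nu^2I\preceq6\nu^2\Pi^{-1},\qquad\text{so}\qquad\|\Pi^{1/2}A\|\le3\nu.\tag{6}$$
By (4) and (6), $\|\Pi^{1/2}u\|_{x_0}^2\le(1+4\nu)\|u\|^2$ for all $u$. By duality, $\|\Pi^{1/2}r\|\le5\nu$.

*The sampled products.* By (3), $\|a-Q^Tr\|\le\nu^2$, so $\|b\|\le6\nu$. Since $\|E^{-1/2}X^T\Pi^{1/2}\|\le1$, (5) gives $\|WQ^Tr\|\le5$. Thus $\|Wa\|\le6$, and $b$ is virtual with at most eight terms.

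Write $Y=[Q,b]+N$. By (2), $\|AN\|_F\lesssim\omega$, and so $\|AY\|_F\le2s+1$. The tail bound behind (2), applied to $\nabla G_i(x+g)$, shows that $\|N^T\nabla G_i(x+g)\|\le\ell$ except with probability $e^{-2\Lambda^2}$. Fubini's theorem and Markov's inequality then show that $Y$ is tame at $x$. So (3) applies to $Q$ and $AY$, and
$$\big\|[Z,f]-Q^TA[Q,b]\big\|\le\nu^2.\tag{7}$$
In particular, $I+Z$ is invertible, because $\operatorname{sym}A\succeq0$.

*The linear residual.* Let $d=v^+-v=Qa'-b$ and $e=a+a'+Q^TAd$. Since $a+a'=f-Za'$, (7) gives $\|e\|\le\nu^2(1+\|a'\|)$. Direct substitution gives $r+(I+A)d=Qe+\Pi Ad$. By (4) and (6), the vector $\rho=r_0+(I+A_0)d$ satisfies
$$\|\rho\|\le\nu^2(2+\|a'\|)+4\nu\|d\|.$$
To bound $a'$, write
$$a'=Q^T(d+b)+(I-Q^TQ)(e-a-Q^TAd).$$
Using $(I-Q^TQ)Q^T=Q^T\Pi$, we obtain $\|a'\|\le2\|d\|+12\nu$. Finally, $\|d\|_{x_0}^2=\langle d,\rho-r_0\rangle$ gives $\|d\|_{x_0}\le3\nu+\|\rho\|$. Together, these inequalities imply
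$$\|d\|_{x_0}\le4\nu,\qquad\|a'\|\le20\nu,\qquad\|\rho\|\le23\nu^2.$$
Hence $\|W(a+a')\|\le26$, and $v^+$ is virtual. Lemma 4 gives $\|\Phi_\theta(v^+)\|^*_{z+v^+}\le23\nu^2+48\Lambda\nu^2\le\nu$. ∎

**Lemma 5.** *Let $w+\bar G(z+w)=0$. Let $v^0$ be virtual with at most two terms and $\|w-v^0\|\le q^{-2}$. Then w.h.p. Resolve uses $\lesssim1+\|w-v^0\|$ probes and returns a virtual $v$ with two terms and $\|v-w\|\le1$.*

*Proof.* We show that $\|\Phi_\theta(v)\|^*_{z+v}\le\nu$ is a loop invariant. It holds initially, since $\|\Phi_{q^4}(v^0)\|\le q^4(1+s)q^{-2}\le\nu$.

By Lemma 2, $\beta$ is within a factor $2$ of $1+\|v-v^0\|$. For every $\alpha$,
$$\Phi_{(1+\alpha)\theta}(v)=(1+\alpha)\Phi_\theta(v)-\alpha(v-v^0).$$
The dual norm decreases as $\theta$ grows. So the residual is at most $3\nu$ after $\theta$ is updated, and Proposition 1 restores the invariant.

Let $v^\theta$ be the zero of $\Phi_\theta$, and put $d=v^\theta-v$ and $x=z+v$. By Lemma 4,
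$$\nu\|d\|_x\ge\langle\Phi_\theta(v^\theta)-\Phi_\theta(v),d\rangle=\int_0^1\|d\|^2_{x+td}\,dt\ge\|d\|_x^2\,\frac{1-e^{-\Lambda\|d\|}}{\Lambda\|d\|}.$$
Hence $\|d\|\le2\nu$. At $\theta=1$ this is the claimed accuracy.

For $\theta<1$ we have $\theta\Phi_1(v^\theta)=-(1-\theta)(v^\theta-v^0)$. Monotonicity of $\Phi_1$ gives $\langle v^\theta-v^0,v^\theta-w\rangle\le0$, and so $\|v^\theta-v^0\|\le\|w-v^0\|$. Thus $\beta\le4+2\|w-v^0\|$ throughout. Since $\ln(1/q)=O(\Lambda)$, the bound on the probes follows. ∎

### 4.1 Strongly Monotone Case

**Lemma 6.** *Let (1) hold and $\|x^0-x^*\|\le R_0$. Then w.h.p. Epoch uses $\lesssim1/q$ probes and returns a point within $R_0/2$ of $x^*$.*

*Proof.* The rescaling preserves $L$ and $\mu$, and gives $\|x^*\|\le R:=q^{-3/2}$. All maps $G_t$ with $t\le T$ are admissible, and $1/q\le T\le C\Lambda/q$. Let $\bar x$ be the zero of $\bar F$. Gaussian integration by parts gives
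$$\mu\|\bar x-x^*\|^2\le\mathbb E\langle F(\bar x+g),\bar x+g-x^*\rangle=\sum_i\mathbb E\,\partial_iF_i(\bar x+g)\le nL.$$
Hence $\|\bar x-x^*\|\le R/8$.

Let $w_t+\bar G_t(z_t+w_t)=0$ and $y_t=z_t+w_t$. Then
$$\eta_t\bar F(y_t)=-w_t-qy_t,\qquad z_{t+1}=y_t+\delta_t+\xi_t,\tag{8}$$
where $\delta_t=v_t-w_t$ and $\xi_t$ is a noise vector. Since $q\|\xi_t\|^2\lesssim\omega$, we have $\|\xi_t\|\le\nu q^{-1/2}$. Also $\|w_0\|\le\eta_0\|\bar F(0)\|\le2q^{-1/2}$.

By (8) and monotonicity, $(1+q)\|y_t-\bar x\|\le\|z_t-\bar x\|+q\|\bar x\|$. Induction with Lemma 5 now gives, for all $t$,
$$\|y_t-\bar x\|\le4R,\qquad\|y_t\|\le6R,\qquad\|w_t-v_{t-1}\|\le27R\le q^{-2},\qquad\|\delta_t\|\le1.$$

*An energy inequality.* Put $a_t=w_{t+1}-w_t$ and $d_t=y_{t+1}-y_t=w_{t+1}+\delta_t+\xi_t$. Monotonicity of $\bar F$ and (8) give
$$\langle a_t,d_t\rangle+q\|d_t\|^2\le\tfrac q2\langle w_t+qy_t,d_t\rangle.$$
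Substitute $w_t=d_t-a_t-\delta_t-\xi_t$ and complete the square in $d_t$:
$$\langle a_t,d_t\rangle\le\tfrac q8\|qy_t-a_t-\delta_t-\xi_t\|^2\le19+\tfrac q2\|a_t\|^2.$$
Expanding the left side yields
$$\|w_{t+1}\|^2+\tfrac12\|a_t\|^2\le\|w_t\|^2+42-2\langle a_t,\xi_t\rangle.\tag{9}$$

*The noise term.* Let $V(z)$ solve $V+\bar G_{t+1}(z+V)=0$. The map $z\mapsto z+V(z)$ is a resolvent, and hence is nonexpansive. So every coordinate of $V$ is $\ell$-Lipschitz. Put $z'=z_t+v_t$ and $w'=V(z')$. Both are determined before $\xi_t$ is drawn, and $w_{t+1}=V(z'+\xi_t)$.

Lemma 3 at the point $z'+w'$ shows that $w'$ solves the equation for $w_{t+1}$ with residual at most $\nu^2$. Hence $\|w_{t+1}-w'\|\le1$. By (2),
$$|\langle w'-w_t,\xi_t\rangle|\le\nu(1+\|a_t\|).$$

It remains to bound $\Psi_t=\langle V(z'+\xi_t)-V(z'),\xi_t\rangle$. In its $i$th summand, set the $i$th coordinate of $\xi_t$ to zero inside $V$. This changes the summand by at most $\ell\xi_{t,i}^2$ and makes it centered. So the conditional mean of $\Psi_t$ is $\lesssim\omega$ in absolute value. Moreover, $|\Psi_t|\le\nu q^{-1/2}$ w.h.p., and $|\Psi_t|\le e^{O(\Lambda)}$ always. Azuma's inequality for the truncated variables gives, w.h.p.,
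$$\Big|\sum_t\Psi_t\Big|\le2T+2\Lambda\nu\sqrt{T/q}\le3T.$$

*Conclusion.* Summing (9) gives
$$\|w_T\|^2+\tfrac14\sum_{t<T}\|a_t\|^2\le60T.$$
By Lemma 5 and Cauchy–Schwarz, the number of probes is $\lesssim\|w_0\|+\sum_t(2+\|a_t\|)=O(T)$. Finally, $\|w_T\|\le C\sqrt\Lambda\,qR$. By (1) and (8),
$$\|z_T-\bar x\|\le\|w_T\|+\fr{\|w_T\|+q\|y_T\|}{\mu\eta_T}\le\frac{CR}{\sqrt\Lambda}\le\frac R4.$$
Thus $\|z_T-x^*\|\le R/2$. ∎

**Theorem 1.** *Let Assumptions 1–3 and (1) hold. With probability at least $1-\varrho$, Algorithm 1 gives all players a point $\hat x$ with $\|\hat x-x^*\|\le\epsilon\|x^0-x^*\|$ within*
$$D\,n^{1/3}\gamma\,\Lambda^{C}\ln(1/\epsilon)$$
*iterations. In each iteration, a player makes at most one evaluation and sends at most $n$ numbers to each neighbor.*

*Proof.* Initially $\|x^0-x^*\|\le R_0\le\sqrt n\gamma\|x^0-x^*\|$. Apply Lemma 6 to every epoch, and recall that $1/q=n^{1/3}\gamma\Lambda^{\kappa+2}$. ∎

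**Remark 1.** A player performs $O(nM^2+M^3)=\tilde O(n^{5/3})$ arithmetic operations per probe. The logarithmic factors are large and have not been optimized, so the gain is asymptotic in $n$.

### 4.2 Monotone Case

Now restrict the actions to a product $\Omega$ of compact intervals, known to all players. Let $\Omega$ have diameter $R$, and let $B$ be a known bound on $\|F\|$ over $\Omega$. As in [19], accuracy is measured by $\operatorname{Gap}(y)=\max_{x\in\Omega}\langle F(x),y-x\rangle$.

**Corollary 1.** *Let Assumptions 1–3 hold and let $F$ be monotone on $\mathbb R^n$. In $k$ iterations the players can find, with probability at least $1-\varrho$, a point $y\in\Omega$ with*
$$\operatorname{Gap}(y)=\tilde O\big(Dn^{1/3}(LR^2+BR)/k\big).$$

*Proof.* Put $\lambda=L+B/R$, and let $\mathcal P_\Omega$ be the projection onto $\Omega$. From $z^0\in\Omega$, take $m$ Douglas–Rachford steps [11]:
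$$x^j=(I+F/\lambda)^{-1}z^j,\qquad y^j=\mathcal P_\Omega(2x^j-z^j),\qquad z^{j+1}=z^j+y^j-x^j.$$
For $x\in\Omega$ put $z_x=x+F(x)/\lambda$, so that $\|z^0-z_x\|\le2R$. Adding the projection inequality to $\lambda^{-1}\langle F(x^j)-F(x),x^j-x\rangle\ge0$ gives
$$\lambda^{-1}\langle F(x),y^j-x\rangle\le\langle z^j-z^{j+1},z^{j+1}-z_x\rangle\le\tfrac12\|z^j-z_x\|^2-\tfrac12\|z^{j+1}-z_x\|^2.$$
So the average of the $y^j$ has gap at most $2\lambda R^2/m$. Taking for $x$ an equilibrium shows that all iterates stay within $O(R)$ of $z^0$.

Each $x^j$ is the zero of $F+\lambda(\cdot-z^j)$, which has condition number at most $2$. Theorem 1 finds it within $R/m^2$ in $\tilde O(Dn^{1/3})$ iterations. The maps $z^j\mapsto z^{j+1}$ and $z^j\mapsto y^j$ are nonexpansive, so these errors move each $y^j$ by at most $5R/m$. Since $\operatorname{Gap}$ is $B$-Lipschitz, the final gap is at most $7\lambda R^2/m$. ∎

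## 5. Lower Bounds

Throughout this section, $n$ is large and $x^0=0$. We say that a method *fails* on a game if its output satisfies $\|\hat x-x^*\|\ge\|x^*\|/20$ with probability at least $1/2$. We specify only $F$, and take $J_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt$. The games will be random, so by averaging it suffices to fix the seed of the method.

Each game is built from independent unit vectors $u_1,\dots,u_k$, with $k$ even and $k=o(n)$. Each vector has independent random signs of equal magnitude on a prescribed set of at least $n/4$ players, and is zero elsewhere. With probability $1-o(1)$, the matrix $U=[u_1,\dots,u_k]$ satisfies [22, Theorem 4.6.1]
$$\tfrac12I\preceq U^TU\preceq2I.\tag{10}$$

Put $\vartheta=8\sqrt{\ln n/n}$. Call $u_\alpha$ *quiet* at $x$ if $|\langle u_\alpha,x\rangle|\le\vartheta\|x\|$. If $x$ is independent of $u_\alpha$, Hoeffding's inequality shows that this fails with probability at most $2n^{-8}$.

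All our games will satisfy
$$\|x^*\|\le3\sqrt{2k},\qquad\langle u_\alpha,x^*\rangle\ge0.6\ \text{ for all }\alpha,\qquad\vartheta\sqrt k\le1/90.\tag{11}$$
It then suffices to show that, with probability $1-o(1)$, half of the vectors are quiet at $\hat x$. Indeed, the case $\|\hat x\|>2\|x^*\|$ is immediate. Otherwise, each quiet vector has $\langle u_\alpha,x^*-\hat x\rangle\ge1/2$, and (10) gives $\|\hat x-x^*\|\ge\sqrt k/4\ge\|x^*\|/20$.

Let $\mathcal K$ be either $\mathbb R^k_+$ or $\{p\ge0:\mathbf 1^Tp\le1\}$. Let $\mathsf c:\mathcal K\to[-1,\infty)^k$ be continuous and strongly monotone, with
$$\langle\mathsf c(p)-\mathsf c(p'),p-p'\rangle\ge\tfrac12\big(\mathbf 1^T(p-p')\big)^2,\qquad\mathsf c(p)\le-\tfrac34\mathbf 1\ \text{ if }\mathbf 1^Tp\le\tfrac1{10}.\tag{12}$$
Put $\rho=1/(800k)$ and $y(x)=U^Tx+\sqrt\rho\,\|x\|\mathbf 1$. Let $p(x)$ solve the variational inequality on $\mathcal K$ with operator $\mathsf c(\cdot)+y(x)$, and define
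$$F(x)=2\rho x-Up(x).\tag{13}$$
Call $u_\alpha$ *active* at $x$ if $p_\alpha(x)>0$.

**Lemma 7.** *Suppose that $8\vartheta/\sqrt\rho\le\varsigma\le1/10$.*

*(a) The map (13) is $\frac32\rho$-strongly monotone, and (10) implies (11).*

*(b) If $u_\alpha$ and $u_{\alpha'}$ are quiet at $x$ and $u_{\alpha'}$ is active, then $\vartheta\|x\|\le\varsigma/4$ and $\mathsf c_{\alpha'}(p(x))-\mathsf c_\alpha(p(x))\le\varsigma/2$.*

*Proof.* Put $S=\mathbf 1^T(p(x)-p(x'))$. Adding the two variational inequalities gives
$$\langle F(x)-F(x'),x-x'\rangle\ge2\rho\|x-x'\|^2+\tfrac12S^2-\sqrt\rho\,\|x-x'\|\,|S|.$$
The right side is at least $\frac32\rho\|x-x'\|^2$. It is also at least $\rho\|x-x'\|^2+S^2/4$.

By (10), there is $\bar x$ with $U^T\bar x=\mathbf 1$ and $\|\bar x\|^2\le2k$. Since $\mathsf c\ge-\mathbf 1$, we have $p(\bar x)=0$. Therefore
$$\rho\|\bar x-x^*\|^2+\tfrac14\big(\mathbf 1^Tp(x^*)\big)^2\le2\rho\|\bar x\|\,\|\bar x-x^*\|.$$
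It follows that $\|x^*\|\le3\sqrt{2k}$ and $\mathbf 1^Tp(x^*)\le1/10$. Then $\mathsf c+y\ge0$ at $x^*$, so $\langle u_\alpha,x^*\rangle\ge\frac34-\sqrt\rho\|x^*\|\ge0.6$. The last condition in (11) follows from the hypothesis on $\varsigma$.

For (b), an active index minimizes $\mathsf c_\alpha+y_\alpha$, and this minimum is nonpositive. So $(\sqrt\rho-\vartheta)\|x\|\le1$, which gives $\vartheta\|x\|\le\varsigma/4$. Also $\mathsf c_{\alpha'}-\mathsf c_\alpha\le y_\alpha-y_{\alpha'}\le2\vartheta\|x\|$. ∎

### 5.1 Full Information Case

**Theorem 2.** *Every randomized full-information method with at most $c\,n^{2/5}/\ln^3n$ iterations fails on some strongly monotone game that satisfies Assumptions 1 and 2 with $\gamma=2$.*

*Proof.* Let $K=2\lfloor n^{3/10}\rfloor$, $m=\lfloor n^{1/10}/\ln^2n\rfloor$ and $k=Km$. Index the vectors, all of full support, by $\alpha=(j,l)\in[K]\times[m]$, and call $j$ the *block* of $\alpha$. Put
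$$\varsigma=\frac1{10K},\qquad\tau=\frac\varsigma k,\qquad b=\frac1{10(m+1)}.$$
Since $K^3m=o(n/\ln n)$, the hypothesis of Lemma 7 holds. Define $\phi_l$ on $[0,1]$ by $\phi_l(0)=0$ and
$$\phi_l'(t)=b\Big(l+\frac{\ln(1+t/\tau)}{\ln(1+1/\tau)}\Big)\in[bl,\,b(l+1)]\subset[0,\tfrac1{10}].$$
On $\mathcal K=\{p\ge0:\mathbf 1^Tp\le1\}$, let $P_j=\sum_lp_{j,l}$ and $T_j=\sum_{i\ge j}P_i$. Use (13) with
$$\mathsf c_{j,l}(p)=(T_j+\varsigma)\phi_l'(p_{j,l})-\sum_{i\le j}\sum_{l'}\phi_{l'}(p_{i,l'})+\sum_{i<j}P_i+\tfrac12P_j+\varsigma j-1.$$

*The condition number.* Differentiating $T_j$ and the double sum with respect to $p_{i,l'}$ gives
$$1_{\{i\ge j\}}\phi_l'(p_{j,l})-1_{\{i\le j\}}\phi_{l'}'(p_{i,l'}),$$
which is skew-symmetric in the two indices. Hence
$$\operatorname{sym}\nabla\mathsf c=\tfrac12\mathbf 1\mathbf 1^T+\operatorname{diag}\big((T_j+\varsigma)\phi_l''(p_{j,l})\big).$$
Together with $0\le\phi_l'\le1/10$, this gives (12) and $\mathsf c\ge-\mathbf 1$. The reciprocals of the entries of the diagonal matrix sum to
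$$\frac{\ln(1+1/\tau)}{b}\sum_j\frac{P_j+m\tau}{T_j+\varsigma}\le\Theta:=Cm\ln^2n,$$
because $P_j/(T_j+\varsigma)\le\ln\frac{T_j+\varsigma}{T_{j+1}+\varsigma}$. By Cauchy–Schwarz, $\mathsf c$ is $\Theta^{-1}$-strongly monotone in the $\ell_1$ norm. Therefore
$$\|p(x)-p(x')\|_1\le\Theta\|y(x)-y(x')\|_\infty\le2\Theta\|x-x'\|.$$
Each $F_i$ thus has Lipschitz constant at most $2\rho+2\Theta/\sqrt n\le3\rho$. So we may take $\gamma=2$.

*Blocks are reached in order.* Suppose that, at $x$, block $j$ contains a quiet vector $u_\alpha$ and all vectors in later blocks are quiet. We claim that no later vector is active. Otherwise, let $u_{\alpha'}$ be active in the last block that contains an active vector. Then
$$\mathsf c_{\alpha'}-\mathsf c_\alpha\ge-\tfrac1{10}(T_j+\varsigma)-\tfrac1{10}T_j+\tfrac12T_j+\varsigma>\tfrac12\varsigma,$$
which contradicts Lemma 7(b). Hence $F(x)=F^{(j)}(x)$, where $F^{(j)}$ is defined by (13) on the face of $\mathcal K$ on which all later blocks vanish.

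Put $t_0=\lfloor m/(4\log_2n)\rfloor$. Simulate the method for $K/2$ phases of $t_0$ iterations, answering with $F^{(j)}$ in phase $j$. The points of phase $j$ are independent of later blocks, and the output is independent of the last $K/2$ blocks. So, with probability $1-o(1)$, all these vectors are quiet at the corresponding points. It remains to show that block $j$ keeps a quiet vector throughout phase $j$. The simulation then equals the true run, and the theorem follows, since $Kt_0/2\ge cn^{2/5}/\ln^3n$.

*One evaluation uncovers few vectors.* Fix the blocks before $j$, and let $x_t$ be the $t$th point of phase $j$. Let $S_t$ consist of those $l\notin S_1\cup\dots\cup S_{t-1}$ for which $u_{j,l}$ is active for $F^{(j)}$, or is not quiet, at $x_t$. Deleting inactive vectors does not change the solution of the variational inequality. So, once $S_1,\dots,S_{t-1}$ are prescribed, $x_t$ is a function of the vectors that they index.

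All active indices have the same value of $\mathsf c_\alpha+y_\alpha$. Hence the active vectors of block $j$ satisfy
$$\langle u_{j,l},x_t\rangle\in a_0-b_0[l,l+1]$$
for some $a_0$ independent of $l$, where $b_0=(T_j+\varsigma)b\in[\varsigma b,2b]$. If one of them is quiet, then $|a_0|\le1$, by Lemma 7(b) on the face.

Round $a_0$ to a grid of mesh $\varsigma b/2$, and round $b_0$ upward to a grid of mesh $\varsigma b/(2m+2)$. This gives a fixed family of $O(k^2)\le n$ pairs $(a_1,b_1)$. For some pair in the family, every $l\in S_t$ satisfies
$$\langle u_{j,l},x_t\rangle\in I_l:=\big(a_1-b_1[l-1,l+2]\big)\cup\{y:|y|>\vartheta\|x_t\|\}.$$
The intervals cover each real number at most four times, and the vectors have a common law. So for a fixed point and a fixed pair, $\sum_l\mathbb P(\langle u_{j,l},x_t\rangle\in I_l)\le5$.

Now sum over all sequences of disjoint sets, with $x_t$ the function described above:
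$$\mathbb E\,2^{\sum_t|S_t|}\le\sum_{S_1,\dots,S_{t_0}}\mathbb E\prod_t\sum_{(a_1,b_1)}\prod_{l\in S_t}2\cdot1_{\{\langle u_{j,l},x_t\rangle\in I_l\}}.$$
Integrate the vectors indexed by $S_{t_0}$ and sum over $S_{t_0}$. Then do the same for $S_{t_0-1}$, and so on. Each step contributes at most
$$\sum_{(a_1,b_1)}\prod_l\big(1+2\,\mathbb P(\langle u_{j,l},x_t\rangle\in I_l)\big)\le ne^{10}.$$
The expectation is therefore at most $(ne^{10})^{t_0}\le2^{m/2}$. Hence $\sum_t|S_t|<m$ except with probability $2^{-m/2}$, and in that case some vector of block $j$ stays quiet. A union bound over the phases completes the proof. ∎

### 5.2 Partial Information Case

The following bounds allow messages of any size. The output $\hat x$ is the joint action of the players.

**Theorem 3.** *Let the graph contain sets $V_0,V_1$, each with at least $n/4$ players, at distance $\Delta\ge1$.*

*(a) Every distributed method with at most $c\Delta(n/\ln n)^{1/3}$ iterations fails on some strongly monotone game with $\gamma=2$.*

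*(b) For every $\gamma\ge3$, every distributed method with at most $c\Delta\min\{\sqrt n\gamma,n\}/\ln n$ iterations fails on some restricted strongly monotone game with condition number $\gamma$.*

*These games satisfy Assumptions 1 and 2.*

*Proof.* Support $u_j$ on $V_{j\bmod2}$. Appendix B constructs games satisfying (11), with $k$ of order $(n/\ln n)^{1/3}$ and $\min\{\sqrt n\gamma,n\}/\ln n$, respectively. They have the following property for every $t<k$.

(P) If $u_{t+1},\dots,u_k$ are quiet at $x$ and $u_{t+1,i}=0$, then $F_i(x)=F_i^{[t]}(x)$, where the map $F^{[t]}$ depends only on $u_1,\dots,u_t$.

Let $\phi(i)=\min\{\operatorname{dist}(i,V_1),\Delta\}$. For player $i$, assign to $u_j$ the time $(j-1)\Delta+\phi(i)$ if $j$ is odd, and the time $j\Delta-\phi(i)$ if $j$ is even. These times are nondecreasing in $j$. Let $t(i,r)$ count those that are at most $r$.

For neighbors $i,i'$ we have $t(i',r)\le t(i,r+1)$. For $r<k\Delta/2$, the number $t=t(i,r)$ is at most $k/2$. It is odd on $V_1$ and even on $V_0$. Thus $u_{t+1,i}=0$ for every player $i$.

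Simulate the iterations $0\le r<k\Delta/2$, answering player $i$ with $F_i^{[t(i,r)]}$. By induction, its query point and messages in iteration $r$ depend only on $u_1,\dots,u_{t(i,r)}$. The output depends only on $u_1,\dots,u_{k/2}$. By a union bound over $O(n^4)$ events, with probability $1-o(1)$ all later vectors are quiet at all these points. By (P), the simulation then equals the true run, and half of the vectors are quiet at the output. ∎

**Remark 2.** Every graph admits such sets with $\Delta\ge1$. Paths, rings and grids admit them with $\Delta$ of order $D$. On these graphs, and on all graphs of polylogarithmic diameter, Theorems 1 and 3 determine the cost of a constant-factor error reduction as $\tilde\Theta(Dn^{1/3})$ for bounded $\gamma\ge2$. For restricted strongly monotone games, relaying the method of [10] gives $\tilde O(D\sqrt n\gamma)$. Theorem 3(b) matches this on the same graphs for $3\le\gamma\le\sqrt n$.

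## 6. Conclusion

Evaluating the partial gradients at different points is polynomially more powerful than evaluating them at one common point. In well-conditioned strongly monotone games on graphs of small diameter, the optimal number of iterations is $\tilde\Theta(n^{1/3})$ with private estimates, and at least $\tilde\Omega(n^{2/5})$ with full information. The acceleration depends on monotonicity between all pairs of points, and it disappears in the restricted class.

Three questions remain open. We have not determined the optimal dependence on $\gamma$ in Theorem 1. With active constraints we obtain only the sublinear rate of Corollary 1. The exact exponent for randomized full-information methods lies between $2/5$ and $1/2$.

## Appendix A. More details on Lemma 1

It suffices to treat one term with $\lambda=1$. The rows are independent by construction.

For $\bar G(x)$, the error $G_i(x+g_i)-\bar G_i(x)$ is centered. By Gaussian concentration, its absolute value exceeds $t\ell$ with probability at most $2e^{-t^2/2}$. Replace it by zero when it exceeds $\Lambda\ell$ in absolute value. This happens with negligible probability and creates a negligible mean.

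For $B=\nabla\bar G(x)U$, tameness gives $\|B_i\|\le2\Lambda^3\ell$. Almost surely,
$$y_i=\int_0^1\big\langle U^T\nabla G_i(x+g_i+thU\zeta_i),\zeta_i\big\rangle\,dt,$$
and the integrand is bounded by $e^{O(\Lambda)}$. For each $t$, the law of $(g_i+thU\zeta_i,\zeta_i)$ is within negligible total variation of the law of $(g_i,\zeta_i)$. Hence $\|\mathbb E[y_i\zeta_i]-B_i\|$ is negligible.

By the same comparison, tameness and Hoeffding's inequality, the integrand exceeds $\Lambda^4\ell$ in absolute value with negligible probability. By Jensen's inequality, $\mathbb E(|y_i|-\Lambda^4\ell)_+$ is negligible. So is $\mathbb P(|y_i|>2\Lambda^4\ell)$. Replace $N_i=y_i\zeta_i-B_i$ by zero on this event. Since $\|\zeta_i\|=\sqrt m$ and $\mathbb E\zeta_i\zeta_i^T=I$, both bounds of the lemma now hold, and the mean remains negligible.

In either case, let $e_i$ be the remaining mean. If $e_i\ne0$, replace the row by $-\ell e_i/\|e_i\|$, independently, with the negligible probability $\|e_i\|/(\ell+\|e_i\|)$. This centers the row exactly and preserves both bounds. ∎

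## Appendix B. More details on Theorem 3

*Part (a).* Take an even $k\asymp(n/\ln n)^{1/3}$, with a small constant. Put $\varsigma=1/(10k)$, so that the hypothesis of Lemma 7 holds. Use (13) with $\mathcal K=\mathbb R_+^k$ and
$$\mathsf c_j(p)=p_1+\dots+p_j+\varsigma j-1.$$
Here $\operatorname{sym}\nabla\mathsf c=\frac12(\mathbf 1\mathbf 1^T+I)$, and (12) holds. Under (10),
$$\|p(x)-p(x')\|\le2\|y(x)-y(x')\|\le3\|x-x'\|.$$
So each $F_i$ has Lipschitz constant at most $2\rho+6\sqrt{k/n}\le3\rho$, and $\gamma=2$.

The complementarity conditions are triangular, so $p_j(x)$ depends only on $u_1,\dots,u_j$. For $j\ge t+2$ we have $\mathsf c_j-\mathsf c_{t+1}\ge\varsigma$. Under the hypothesis of (P), Lemma 7(b) therefore gives $p_j(x)=0$ for these $j$. Thus (P) holds with $F^{[t]}(x)=2\rho x-\sum_{j\le t}p_j(x)u_j$.

*Part (b).* Take an even $k\asymp\min\{\sqrt n\gamma,n\}/\ln n$, with a small constant, so that $\vartheta\sqrt k\le1/90$. Put $\mu=1/(5k)$ and $\bar x=\sum_{j\le k}u_j$. With probability $1-o(1)$, each $u_j$ is quiet at $\bar x-u_j$. Under (10), this gives $|\langle u_j,\bar x\rangle-1|\le1/4$ and $\|\bar x\|^2\le5k/4$.

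Let $\psi=0$ on $(-\infty,\frac14]$ and $\psi=1$ on $[\frac12,\infty)$. In between, let $1-\psi(t)=(k^{2-4t}-1)/(k-1)$. Put $m_0=1$ and $m_j=\prod_{i\le j}\psi(\langle u_i,x\rangle)$. The weights $w_j=m_{j-1}-m_j$ for $j\le k$, together with $w_{k+1}=m_k$, form a probability vector (the stick-breaking construction of [17]).

Let $\chi(x)$ equal $1$ for $\|x\|\le2\sqrt k$, equal $0$ for $\|x\|\ge3\sqrt k$, and be linear in $\|x\|$ in between. With $u_{k+1}=2\mu\bar x$, define
$$F(x)=2\mu x-\chi(x)\sum_{j\le k+1}w_j(x)u_j.$$
Then $F(\bar x)=0$.

The value $F(x)$ is a convex combination of $2\mu x$, of $2\mu(x-\bar x)$, and of the vectors $2\mu x-u_j$ with $j\le k$. Note that
$$2\mu\langle x,x-\bar x\rangle=\mu\big(\|x-\bar x\|^2+\|x\|^2-\|\bar x\|^2\big).$$
The vector $2\mu x$ has positive weight only if $\|x\|\ge\|\bar x\|$. The vector $2\mu x-u_j$ has positive weight only if $\langle u_j,x\rangle<1/2$, and then $\langle u_j,\bar x-x\rangle\ge1/4\ge\mu\|\bar x\|^2$. Hence $\langle F(x),x-\bar x\rangle\ge\mu\|x-\bar x\|^2$. So the game is restricted strongly monotone with $x^*=\bar x$, and (11) holds.

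Write $y_j=\langle u_j,x\rangle$. Almost everywhere, $\|\partial w/\partial y_j\|_1=2m_{j-1}\psi'(y_j)$ and $\psi'\le4\ln k\,(1-\psi+\frac1{k-1})$. Since $\sum_jm_{j-1}(1-\psi(y_j))\le1$, we obtain
$$\|w(x)-w(x')\|_1\le24\ln k\,\|U^T(x-x')\|_\infty.$$
All entries of $u_1,\dots,u_{k+1}$ are at most $2/\sqrt n$ in absolute value. So $F_i$ has Lipschitz constant at most $2\mu+50\ln k/\sqrt n\le\gamma\mu$.

As a function of $x_i$ alone, $F_i(x)-2\mu x_i$ has Lipschitz constant at most $96\ln k/n+2/\sqrt{kn}\le2\mu$. Thus $F_i$ is nondecreasing in $x_i$, and Assumption 1 holds.

Finally, suppose that $u_{t+1}$ is quiet at $x$ and $\chi(x)\ne0$. Then $|y_{t+1}|\le1/4$, so $w_j=0$ for all $j\ge t+2$. Thus (P) holds with $F^{[t]}(x)=2\mu x-\chi(x)\sum_{j\le t}w_j(x)u_j$. ∎
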